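# How many states does a principal need for exponential decay to be nearly optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust systems based on the Beta model commonly discount past outcomes by a factor $0<r<1$. We ask how close this scheme can come, in the steady state, to the best possible prediction when the principal is a Hidden Markov Model with $n$ states. For each fixed $r$, we prove that the least excess mean squared error over all such principals is $r^{n^2+O(n)}$. Exponential decay is therefore exactly optimal for no finite-state principal, whilst the smallest principal for which it is optimal to within $\varepsilon$ has $\sqrt{\log\varepsilon/\log r}+O(1)$ states. We obtain the corresponding law for any fixed number of outcomes.

*Keywords:* Computational trust; Decay principle; Beta distribution; Hidden Markov Models; Approximate realisation

## 1. Introduction

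A Beta reputation system [8] predicts a principal's next outcome from counts of past successes and failures. Its Dirichlet variant [7] does the same for several outcomes. To follow changes of behaviour, the counts are multiplied by a decay factor $r$ at each interaction. The same device has recently been used for reward estimation in reinforcement learning [9].

ElSalamouny, Krukow and Sassone [4] represented the principal by a Hidden Markov Model (HMM) and computed the mean squared error of this scheme. Their benchmark knows the principal's hidden state, so part of their error is incurred by every observer, even one who knows the model and applies Bayes' Theorem to the entire history. We call the remaining part the *regret* of decay. Our question reverses theirs. Given the scheme, how small can its regret be for a principal with $n$ states? The answer measures how complex a principal one must be prepared to assume in order to justify the scheme.

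The classical justifications of discounting, due to Muth [11] and Smith [13], use a continuum of states and do not address this question. Closer to it is the problem, posed by Finesso, Grassi and Spreij [5], of approximating a given stationary process by an HMM of prescribed size. They give an algorithm based on matrix factorisation. The approximation rates we know of that apply to our setting come from remembering a finite part of the history [1], or from quantising the predictor's state, as in Marzen and Crutchfield [10]. These rates are powers of $n$. For instance, a binary principal which remembers $L$ outcomes has $2^L$ states and can achieve regret $O(r^{2L})$.

**Original contribution of the paper.** Fix $r$, let there be $m+1$ outcomes, and use the uniform prior. We show that the least steady-state regret among ergodic HMMs with at most $n$ states is
$$r^{D^2+O(D)},\qquad D=(m!\,n)^{1/m}.$$
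This is $r^{n^2+O(n)}$ for two outcomes and $r^{2n+O(\sqrt n)}$ for three.

The lower bound holds even when outcomes are attached to transitions. The upper bound is attained by the models of [4], in which outcomes are attached to states. The usual conversion between the two kinds multiplies the number of states by $m+1$ (cf. [15]), which in the binary case would give only $r^{n^2/4+O(n)}$. Much of our work goes into avoiding this loss. As a corollary, we determine the optimal rate in the problem of [5] for the process which the decay scheme itself generates.

Several ingredients are classical. Bounding the number of states by a rank is standard (cf. [5], and [14] for a recent use with power-law memory). The description of HMMs by invariant polytopes is due to Heller [6]. Moment recurrences like those of Section 4 occur in the learning models of Bush and Mosteller [2], and summable rank-one expansions of transfer operators are familiar from Ruelle [12].

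**Structure of the paper.** Section 2 states the theorem and Section 3 proves the lower bound. Section 4 shows that matching $d$ moments forces regret $r^{d^2+O(d)}$. Sections 5 and 6 construct HMMs which do so with essentially one state per moment. Section 7 proves the corollary.

## 2. Decay, Hidden Markov Models and regret

Fix $0<r<1$ and outcomes $O=\{0,\dots,m\}$, with $m\ge1$. For $m=1$, read $1$ as success and $0$ as failure. Constants written $C$ or implied by $O(\cdot)$ depend only on $r$ and $m$, and may change from line to line.

**Definition 1** (*Hidden Markov Model*). An HMM $\lambda$ consists of a finite stochastic matrix $A$ and, for each state $j$, a distribution $s_j$ on $O$, its *signal*. The probability of moving from $i$ to $j$ and producing $o$ is $A^o_{ij}=A_{ij}s_j(o)$. In an *edge-emitting* HMM, the $A^o$ are arbitrary nonnegative matrices with stochastic sum $A$.

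As in [4], we require $A$ to be ergodic, i.e., irreducible and aperiodic. We work with the stationary sequence $(q_t,o_t)_{t\in\mathbb Z}$ of states and outcomes. Let $\mathcal F_t$ be generated by the outcomes up to time $t$, and let $p_t(o)=P(o_{t+1}=o\mid\mathcal F_t)$ be the best prediction available to an observer.

Let $v_1,\dots,v_m$ be the unit vectors of $\mathbb R^m$, let $v_0=0$, and put
$$M=\frac1{1-r},\qquad a=M+m+1,\qquad Y_t=\sum_{i\ge0}r^iv_{o_{t-i}}.$$
The decayed counts $Y_t$ lie in $\mathcal Y=\{y\in\mathbb R^m_{\ge0}:\sum_jy_j\le M\}$. Outcome $o$ updates them by $\phi_o(y)=ry+v_o$. Writing $y_0=M-\sum_{j\ge1}y_j$, the decay scheme predicts $o$ with probability
$$b_o(y)=\frac{1+y_o}{a},$$
which is at least $1/a$ on $\mathcal Y$.

**Definition 2** (*Regret*). We put
$$\mathit{Regret}(\lambda,r)=\mathbf E\sum_{j=1}^m\big(b_j(Y_0)-p_0(j)\big)^2,$$
and denote by $\Delta_n$ its infimum over ergodic HMMs with at most $n$ states.

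For $m=1$, let $\sigma=P(o_1=1\mid q_0)$. Since $p_0(1)=\mathbf E[\sigma\mid\mathcal F_0]$, the asymptotic error computed in [4] splits as
$$\mathit{Error}(\lambda,r)=\mathbf E\big[(p_0(1)-\sigma)^2\big]+\mathit{Regret}(\lambda,r),$$
and the first term is the least error of any predictor based on the history.

**Theorem 1.** *There is $C=C(r,m)$ such that for every $n\ge1$, with $D=(m!\,n)^{1/m}$,*
$$C^{-D}r^{D^2}\le\Delta_n\le C^Dr^{D^2}.$$
*The lower bound also holds for edge-emitting HMMs.*

Throughout, $V_d$ is the space of real polynomials in $y_1,\dots,y_m$ of degree at most $d$. Its dimension is $\binom{d+m}m$. We use multi-index notation $y^\mu$.

## 3. A lower bound on the regret

For a word $u$ over $O$, let $\phi_u$ apply the updates of its letters in order. The probability which the scheme assigns to a future word is a polynomial in the counts, given by
$$Q_\emptyset=1,\qquad Q_{uo}(y)=Q_u(y)\,b_o(\phi_uy).$$
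These polynomials span an infinite-dimensional space, whereas the predictions of an $n$-state principal span at most $n$ dimensions. We make this quantitative.

Fix an edge-emitting HMM. Let $P(w\mid\mathcal F_0)$ be the conditional probability that the next outcomes spell $w$, and put
$$\delta=\mathbf E\sum_{o\in O}|p_0(o)-b_o(Y_0)|\le2\sqrt{m\,\mathit{Regret}(\lambda,r)}.$$

**Lemma 1.** *For every $k$, we have $\mathbf E\sum_{|w|=k}|P(w\mid\mathcal F_0)-Q_w(Y_0)|\le k\delta$.*

**Proof.** For $|u|=k$, the difference $P(uo\mid\mathcal F_0)-Q_{uo}(Y_0)$ equals
$$\mathbf E\big[\mathbf 1_{\{o_1\cdots o_k=u\}}(p_k(o)-b_o(Y_k))\mid\mathcal F_0\big]+\big(P(u\mid\mathcal F_0)-Q_u(Y_0)\big)b_o(\phi_uY_0).$$
Sum the absolute values over $u$ and $o$, take expectations, and use induction. □

**Lemma 2.** *Every monomial of degree $k$ can be written as $\sum_{|w|\le k}c_wQ_w$ with $\sum|c_w|\le(2a)^kr^{-k(k-1)/2}$.*

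**Proof.** For $|u|=i$ and $j\ge1$, we have $a\,b_j(\phi_uy)=r^iy_j+c$ with $1\le c\le a$. Hence $y_jQ_u=r^{-i}(aQ_{uj}-cQ_u)$. The claim follows by induction on $k$. □

Write $|F|_1$ for the sum of the absolute values of the coefficients of $F$.

**Lemma 3.** *For each $d\ge1$ there is $L\le Cd$ such that $\max_{|u|=L}|F(\phi_ux)|\ge C^{-d}|F|_1$ for all $F\in V_d$ and $x\in\mathcal Y$.*

**Proof.** Fix an integer $g\ge m$ with $r^g\le1/3$. Choose $l$ with $d<2^l\le2d$, and put $L=gl$. Give the last letter of a word age $0$. Consider the words of length $L$ whose letter of age $gi+j-1$ is either $0$ or $j$, for $0\le i<l$ and $1\le j\le m$, and whose other letters are $0$. The points $\phi_ux$ form a product grid in $[0,M]^m$. Its $j$th factor is a translate of
$$\Big\{r^{j-1}\sum_{i<l}\epsilon_ir^{gi}:\epsilon_i\in\{0,1\}\Big\}.$$
Given a point of this set, exactly $2^{l-1-i}$ others first differ from it in digit $i$, and they lie at distance at least $r^{g(i+1)}/2$. As $\sum_{i\ge0}(i+1)2^{-i-1}=2$, the product of its distances to all the others is at least $(r^{2g}/2)^{2^l}$. Each univariate Lagrange polynomial therefore has coefficient sum at most $(2(1+M)r^{-2g})^{2d}$. Interpolating $F$ on the grid, which has at most $(2d)^m$ points, proves the lemma. □

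**Proposition 1.** *An edge-emitting HMM with fewer than $\binom{d+m}m$ states has regret at least $C^{-d}r^{d^2}$.*

**Proof.** Fix the expansions of Lemma 2 and replace each $Q_w$ by $P(w\mid\mathcal F_0)$. This defines a linear map from $V_d$ to the span of the random variables $P(q_0=i\mid\mathcal F_0)$. By dimension, its kernel contains some $F$ with $|F|_1=1$. Lemmas 1 and 2 give
$$\mathbf E|F(Y_0)|\le d\,(2a)^dr^{-d(d-1)/2}\,\delta .$$
On $\mathcal Y$ we have $|F|\le M^d$ and $Q_u\ge a^{-|u|}$. Stationarity and Lemmas 1 and 3 thus give
$$\mathbf E|F(Y_0)|=\mathbf E\sum_{|u|=L}P(u\mid\mathcal F_0)\,|F(\phi_uY_0)|\ge a^{-L}C^{-d}-LM^d\delta.\tag{1}$$
Comparing the two inequalities yields $\delta\ge C^{-d}r^{d^2/2}$. □

Taking $d=\lceil D\rceil$, for which $\binom{d+m}m>n$, proves the lower bound in Theorem 1.

## 4. Principals which match moments

Define $T_o:V_{d-1}\to V_d$ by $T_oF=b_o\cdot(F\circ\phi_o)$. A linear functional $\xi$ on $V_d$ is *normalised* if $\xi(1)=1$ and $|\xi(y^\mu)|\le M^d$ for $|\mu|=d$. It need not be positive. Its *update* by $o$ is the functional $U_o\xi=\xi T_o/\xi(b_o)$ on $V_{d-1}$.

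**Definition 3.** An HMM, edge-emitting or not, is *$d$-matched* if its states carry normalised functionals $\xi_i$ such that
$$\sum_jA^o_{ij}\,\xi_j(F)=\xi_i(T_oF)\qquad\text{for all }i,\ o\text{ and }F\in V_{d-1}.\tag{2}$$

For $x\in\mathcal Y$, put $e_k(\xi,x)=\max_{|\mu|=k}|\xi((y-x)^\mu)|$, abbreviated to $e_k$. The operator $T_o$ sends $(y-\phi_ox)^\mu$ to $r^{|\mu|}b_o(y)(y-x)^\mu$, and the gradient of $b_o$ has $\ell^1$-norm at most $1$. So, for normalised $\xi$ and $1\le k<d$,
$$|\xi(b_o)-b_o(x)|\le e_1,\qquad e_k(\xi T_o,\phi_ox)\le r^k\big(b_o(x)e_k+e_{k+1}\big).\tag{3}$$
Expanding the monomials of degree $d$ about $x$ also gives
$$e_d\le2M^d+\sum_{k=1}^{d-1}\binom dkM^{d-k}e_k.\tag{4}$$

By (3), an error in moment $k+1$ reaches moment $k$ damped by $r^k$. The product of these factors is the source of the quadratic exponent.

Put $K=4aM$. A *scale* is a sequence $\varepsilon_1,\dots,\varepsilon_d$ with
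$$\varepsilon_k=Kr^k\varepsilon_{k+1},\qquad\varepsilon_1\le1/K,\qquad\varepsilon_d\ge4M^d.$$
For large $d$ there is a smallest scale, with $\varepsilon_1=4M^dK^{d-1}r^{d(d-1)/2}$, and a largest, with $\varepsilon_k=K^{-k}r^{-k(k-1)/2}$. Every scale satisfies $\varepsilon_{d-i}\le(Kr^{d/2})^i\varepsilon_d$. Hence, for large $d$,
$$\sum_{k=1}^{d-1}\binom dkM^{d-k}\varepsilon_k\le\big((1+MKr^{d/2})^d-1\big)\varepsilon_d\le\varepsilon_d/2.\tag{5}$$

**Lemma 4.** *Let $d$ be large, $(\varepsilon_k)$ a scale, and $\xi$ normalised with $e_k(\xi,x)\le\varepsilon_k$ for $1\le k<d$. Then $\xi(b_o)\ge1/(2a)$, and*
$$e_k(U_o\xi,\phi_ox)\le\rho\,\varepsilon_k\quad(1\le k<d),\qquad\text{where }\rho=\frac{1+3r}{3+r}<1.$$

**Proof.** By (4) and (5), $e_d\le\varepsilon_d$ as well. Write $b=b_o(x)$, so that $1/K\le(1-r)b/4$. By (3), $\xi(b_o)\ge b-1/K$, and
$$e_k(U_o\xi,\phi_ox)\le\frac{rb+1/K}{b-1/K}\,\varepsilon_k\le\rho\,\varepsilon_k.\qquad\square$$

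**Proposition 2.** *For large $d$, every ergodic $d$-matched HMM satisfies $|p_0(o)-b_o(Y_0)|\le C^dr^{d^2/2}$ almost surely, for all $o$.*

**Proof.** The functional $\pi_t=\mathbf E[\xi_{q_t}\mid\mathcal F_t]$ is normalised. By (2) and Bayes' Theorem, $p_t(o)=\pi_t(b_o)$, and $\pi_{t+1}=U_{o_{t+1}}\pi_t$ on $V_{d-1}$.

Let $E_k=\mathbf E\,e_k(\pi_t,Y_t)$, which is finite and independent of $t$. Averaging over $o_{t+1}$ cancels the denominator of the update, so (3) gives
$$E_k\le r^k\big(E_k+(m+1)E_{k+1}\big),\qquad\text{whence}\quad E_k\le\tfrac14Kr^kE_{k+1}\quad(1\le k<d).$$
Take the smallest scale. Then $E_k/\varepsilon_k\le4^{k-d}E_d/\varepsilon_d$. By (4) and (5), $E_d\le2M^d+E_d/2$, so $E_d\le\varepsilon_d$.

By Markov's inequality, the event
$$G_t=\{e_k(\pi_t,Y_t)\le\varepsilon_k\text{ for }1\le k<d\}$$
has probability at least $2/3$. Lemma 4 gives $G_t\subseteq G_{t+1}$. By stationarity, $G_0$ is then shift invariant up to a null set, and by ergodicity it has probability one. The first inequality of (3) completes the proof. □

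**Example 1.** Let $m=1$ and $r=1/2$, and put $z=y/2$. The principal holds $d$ balls labelled $0$ or $1$. It discards a random ball, and outputs that ball's label with probability $3/4$ and the opposite label otherwise. It then chooses a uniformly random subset of odd size among $d$ empty slots. These slots receive new balls labelled with the output, and the others receive a random selection of the remaining old balls. The state is the number $i$ of balls labelled $1$.

Let $\xi_i(z^k)=\binom ik/\binom dk$, the probability that $k$ balls drawn without replacement all show $1$. Any $k<d$ slots are new independently with probability $1/2$. The left side of (2) for $F=z^k$ is therefore $\xi_i\big(b_o\cdot((z+o)/2)^k\big)$, and this ergodic edge-emitting model is $d$-matched.

In the variable $z$, the slope of $b_o$ is $\pm1/2$ and $e_d\le1$. The averaging step above then reads $E_k\le E_{k+1}/(2^k-1)$, so
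$$\mathbf E|p_0(1)-b_1(Y_0)|\le\tfrac12\prod_{k=1}^{d-1}(2^k-1)^{-1}.$$
For seven balls this is below $10^{-6}$. Recording the last outcome in the state gives an HMM in the sense of [4], with $2d$ states. □

We must now treat every $r$, and remove the factor two in this example.

## 5. From linear decompositions to probabilities

Let $\bar T_o:V_{d-1}\to V_{d-1}$ be $T_o$ followed by deletion of the monomials of degree $d$. We extend functionals on $V_{d-1}$ by zero on those monomials. Then $\xi T_o=\xi\bar T_o$, and $\xi$ is normalised whenever $\xi(1)=1$. Given a norm on $V_{d-1}$, functionals carry the dual norm.

**Proposition 3.** *Suppose that for each large $d$ we have a number $N_d$ and a norm on $V_{d-1}$ satisfying the following, with constants independent of $d$.*

(i) *$|F(0)|\le\|F\|$ and $\|y^\mu\|\le C^{|\mu|}|\mu|!$.*

(ii) *For some $k_0$, and all $\xi$ and $o$,*
$$\|\xi\bar T_o\|\le\frac{\|\xi\|}{8a}+C\max_{|\mu|\le k_0}|\xi(y^\mu)|.$$

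(iii) *For each $\tau>0$ there is $j_0$ such that, for all sufficiently large $d$ and all $o$,*
$$\bar T_oF=\sum_js_j(o)\,\eta_j(F)\,u_j+S_oF.$$
*Here the sum has at most $N_d$ terms, each $s_j$ is a distribution on $O$, the functionals $\eta_j$ and polynomials $u_j$ satisfy $\sum_j\|\eta_j\|\|u_j\|\le\tau$, and $S_o$ has rank at most $j_0$.*

*Then, for all large $d$, there is an ergodic $d$-matched HMM with at most $N_d+O(1)$ states.*

**Proof.** We first find a set of functionals which every update maps well inside itself. Take the largest scale, whose terms do not depend on $d$. By (i), there is a constant $R\ge1$ such that $e_k(\xi,x)\le R\varepsilon_k\|\xi\|$ for all $x\in\mathcal Y$ and $1\le k<d$.

Call $\xi$ *admissible* if $\xi(1)=1$, $\|\xi\|\le\Gamma$, and for some $x\in\mathcal Y$ we have $e_k(\xi,x)\le\varepsilon_k$ for $1\le k<d$. The last condition bounds the maximum in (ii) independently of $\Gamma$ and $d$. By Lemma 4 and (ii), admissible $\xi$ thus satisfy $\|U_o\xi\|\le\Gamma/4+C$. Fix $\Gamma\ge2$ so that this is at most $\Gamma/2$.

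Put $\gamma=(1-\rho)/R$ and $\mathrm{ev}(F)=F(0)$. Lemma 4 gives the following margin.

(∗) *If $w(1)=1$, and $w$ is within distance $\gamma$ of $\mathrm{ev}$ or of an update of an admissible functional, then $w$ is admissible.*

Apply (iii) with a small $\tau$, chosen below. Replacing $\eta_j$ by $\eta_j-\eta_j(1)\mathrm{ev}$ at most doubles its norm, and these replacements together add at most one to the rank of $S_o$. Discarding zero terms and rescaling, we may therefore assume that $\eta_j(1)=0$ and $\|\eta_j\|=\gamma$. The numbers $t_j=\Gamma\|u_j\|$ then have sum at most $t=2\Gamma\tau/\gamma$.

Our HMM has three kinds of state, all carrying admissible functionals. We give the transition probabilities from an arbitrary state, with functional $\xi$. The first two kinds are as follows.

- State $j$ has signal $s_j$ and functional $\mathrm{ev}+\eta_j$. It is entered with probability $t_j+\xi(u_j)\in[0,2t_j]$.
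- State $*_o$ signals $o$ with certainty and has functional $\mathrm{ev}-t^{-1}\sum_js_j(o)t_j\eta_j$. It is entered with probability $t$.

These functionals are admissible by (∗). Together, these states contribute
$$\sum_js_j(o)\xi(u_j)\eta_j+c\,\mathrm{ev},\qquad\text{for some }c\in[t,3t],$$
to the left side of (2). What remains to be supplied is $\omega=\xi S_o-c\,\mathrm{ev}$, and $\|\omega-\xi\bar T_o\|\le4t$. Since $\xi(b_o)\ge1/(2a)$, we can fix $\tau$, depending only on $a$, $\Gamma$ and $\gamma$, so that
$$\omega(1)>0,\qquad\|\omega/\omega(1)-U_o\xi\|\le\gamma/2.$$

All these $\omega$ lie in one space $W$, spanned by $\mathrm{ev}$ and the ranges of the adjoints of the $S_o$. Its dimension is bounded independently of $d$. Choose an Auerbach basis of $\{w\in W:w(1)=0\}$, that is, a basis of unit vectors whose coordinate functionals have norm one. In these coordinates, lay a cubic lattice of mesh $\gamma/(2\dim W)$ on $\{w\in W:w(1)=1\}$, with origin $\mathrm{ev}$.

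The number of lattice points of norm at most $\Gamma$ is bounded independently of $d$. Moreover, $\omega/\omega(1)$ is a convex combination of lattice points within distance $\gamma/2$ of it, and these are admissible by (∗). This provides the third kind of state.

- For each admissible lattice point $w$, state $(w,o)$ signals $o$ with certainty and has functional $w$. It is entered with probability $\omega(1)$ times the weight of $w$ in that convex combination.

Equation (2) now holds. Taking $F=1$ and summing over $o$ shows that the transition probabilities sum to one. Finally, $*_0$ is entered with probability $t>0$ from every state, itself included. The states reachable from $*_0$ therefore form an ergodic HMM. □

## 6. One state per moment

The delicate requirement in (iii) is that $\eta_j$ and $u_j$ be the same for all outcomes. We meet it through the conjugacy which underlies the Beta model.

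Let $(x)_k$ denote the rising factorial. Define linear maps from polynomials in $\theta_1,\dots,\theta_m$ to polynomials in $y$ by
$$\mathcal G\theta^\kappa=\frac{\prod_j(r+ry_j)_{\kappa_j}}{(ra)_{|\kappa|}},\qquad\mathcal H\theta^\kappa=\frac{\prod_j(r+y_j)_{\kappa_j}}{(ra+1)_{|\kappa|}}.$$
These are the moments of two Dirichlet distributions, and both maps are degree-preserving bijections. With $\theta_0=1-\sum_{j\ge1}\theta_j$, we have
$$T_o\mathcal Hf=\mathcal G(\theta_of).\tag{6}$$
Indeed, for $f=\theta^\kappa$ and $o\ge1$, this follows from $x(x+1)_k=(x)_{k+1}$. For $o=0$, both sides equal $\mathcal G\theta^\kappa\cdot\big(ra-\sum_{j\ge1}(r+ry_j)\big)/(ra+|\kappa|)$.

Interpolating $\theta_of$ at points of the probability simplex will now give decompositions of the required form, with the nodes as signals. The task is to keep them summable.

Let $h_\kappa(F)$ be the coefficient of $\theta^\kappa$ in $\mathcal H^{-1}F$, and put $k=|\kappa|$. By Newton's formula, $h_\kappa(y^\mu)/(ra+1)_k$ is the product over $j$ of the divided differences of $y_j^{\mu_j}$ at $-r,\dots,-r-\kappa_j$. It vanishes unless $\mu\ge\kappa$. By the mean value theorem, the $j$th factor has modulus at most $\binom{\mu_j}{\kappa_j}(k+1)^{\mu_j-\kappa_j}$. Hence
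$$|h_\kappa(y^\mu)|\le\frac{(ra+1)_k}{k!}\;|\mu|!\;\frac{(k+1)^i}{i!},\qquad i=|\mu|-k.\tag{7}$$
Both $(ra+1)_k/k!$ and $k!/(ra)_k$ grow at most polynomially in $k$.

### Three or more outcomes

**Lemma 5.** *For $m\ge2$, the hypotheses of Proposition 3 hold with $N_d=d^m/m!+O(d^{m-1})$.*

**Proof.** Fix $\Lambda\ge1/r$ with $\exp(1/(r\Lambda))<r^{-1/4}$, and put
$$\Big\|\sum F_\mu y^\mu\Big\|=\sum|F_\mu|\,\Lambda^{|\mu|}|\mu|!.$$
Condition (i) is clear. A product of $k$ factors of the form $y_j+c$, each with $|c|\le x$, has norm at most
$$\sum_i\binom kix^i\Lambda^{k-i}(k-i)!\le\Lambda^kk!\exp(x/\Lambda).\tag{8}$$
Thus $\|T_oy^\mu\|\le C(|\mu|+1)r^{|\mu|}\|y^\mu\|$. The factor on the right is below $1/(8a)$ for all but finitely many $\mu$, which gives (ii). From (8) with $x=k/r$, and from (7), we also obtain
$$\|\mathcal G\theta^\kappa\|\le C\Lambda^kr^{3k/4},\qquad\|h_\kappa\|\le C\Lambda^{-k}r^{-k/4}\qquad(k=|\kappa|).\tag{9}$$

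For (iii), we partition the exponents into cubes and interpolate on each separately. Consider a cube $\kappa+\{0,\dots,L-1\}^m$ with $k=|\kappa|<d$, and put
$$I=\{\nu\in\{0,\dots,L-1\}^m:|\nu|<d-k\},\qquad I^+=\{\nu\in\{0,\dots,L\}^m:|\nu|\le d-k\}.$$
For $F\in V_{d-1}$, the cube contributes $\theta^\kappa g$ to $\mathcal H^{-1}F$, where $g=\sum_{\nu\in I}h_{\kappa+\nu}(F)\theta^\nu$. The exponents of $\theta_og$ lie in $I^+$.

As $I^+$ is downward closed, every $f$ with exponents in $I^+$ satisfies
$$f=\sum_{\nu\in I^+}(\Delta^\nu f)(0)\prod_j\binom{mL\theta_j}{\nu_j},$$
where $\Delta^\nu$ denotes forward differences of step $1/(mL)$. Collecting terms gives $f=\sum_\vartheta f(\vartheta)\ell_\vartheta$, over the nodes $\vartheta\in I^+/(mL)$. Each $\ell_\vartheta$ has exponents in $I^+$. Also $|\ell_\vartheta|_1\le C^L$, because the $j$th binomial polynomial has coefficient sum $\binom{mL+\nu_j-1}{\nu_j}\le2^{(m+1)L}$.

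The nodes lie in the probability simplex, and (6) gives
$$T_o\mathcal H(\theta^\kappa g)=\sum_\vartheta\vartheta_o\;g(\vartheta)\;\mathcal G(\theta^\kappa\ell_\vartheta).$$
After deleting the monomials of degree $d$, which does not increase norms, these are terms of the form (iii). By (9), their products of norms sum to at most $C_1^Lr^{k/2}$, for a constant $C_1$.

Choose an integer $Z\ge1$ with $C_1r^{Z/2}\le1/2$. Partition $[0,Z)^m$ into unit cubes. For $L=1,2,4,\dots$, partition the shell $[0,2LZ)^m\setminus[0,LZ)^m$ into fewer than $(2Z)^m$ cubes of side $L$. These have $k\ge LZ$, so the shell contributes at most $(2Z)^m2^{-L}$. Given $\tau$, we obtain (iii) by assigning a fixed number of the innermost cubes to $S_o$.

It remains to count the terms. The sizes $|I|$ sum to $\dim V_{d-1}$, and $|I^+|-|I|\le(m+1)(L+1)^{m-1}$. Only shells with $L\le d$ occur. As $m\ge2$, the total excess is $O(d^{m-1})$. □

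### Two outcomes

For $m=1$, the preceding proof wastes about $\log d$ states. To avoid this we interpolate almost all degrees at once, which requires a smoothing estimate.

Write $\theta=\theta_1$ and $\mathcal K=\mathcal H^{-1}\mathcal G$. The operator $\mathcal K$ preserves degrees, and multiplies the leading coefficient in degree $k$ by $r^k(1+k/(ra))$. For $y\in[0,M]$, the values $\mathcal Hf(y)$ and $\mathcal Gf(y)$ are the means of $f$ under the beta distributions with parameters
$$(r+y,\ r+M-y)\qquad\text{and}\qquad(r+ry,\ r+r(M-y)).$$
Hence $\mathcal K$ commutes with the reflection $\theta\mapsto1-\theta$.

We use two further coordinates on $(0,1)$, given by $z=\log\frac\theta{1-\theta}$ and $\theta=\cos^2(x/2)$. The Chebyshev polynomial $c_k(\theta)=\cos kx$ has leading coefficient $2^{2k-1}$ for $k\ge1$. The Chebyshev coefficients of any $f$ are bounded by $2\|f\|_\infty$, where $\|\cdot\|_\infty$ is the supremum on $[0,1]$. The nodes $x_j=(2j+1)\pi/(2N+2)$, for $0\le j\le N$, have Lagrange polynomials
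$$\ell_j=\frac1{N+1}\Big(1+2\sum_{k=1}^N\cos(kx_j)\,c_k\Big),\qquad\|\ell_j\|_\infty\le2.$$
Put $\beta=r(1-r)/2$ and $|g|_*=\|g\|_\infty+\sup_ze^{\beta|z|}|dg/dz|$.

**Lemma 6.** *For every polynomial $f$ and every $N$, we have $|\mathcal Kf|_*\le C\|f\|_\infty$ and $\sum_j|\mathcal K\ell_j|_*\le C$.*

**Proof.** Put $\alpha=(ra+1)/2$ and $\alpha'=ra/2$, so that $\alpha'-r\alpha=2\beta$. Let $w_\alpha(z)=(2\cosh(z/2))^{-2\alpha}$, and let $B$ be Euler's beta function. With $t=y-M/2$ and $|t|<\alpha$, the two beta means read
$$\mathcal Hf=\frac{\int fe^{tz}w_\alpha\,dz}{B(\alpha+t,\alpha-t)},\qquad\mathcal Gf=\frac{\int fe^{rtz}w_{\alpha'}\,dz}{B(\alpha'+rt,\alpha'-rt)}.$$

Let $\Phi(t)$ be the first denominator divided by the second. It is even, and its only singularities in $|\operatorname{Re}t|\le\alpha+\frac12$ are simple poles at $\pm\alpha$. Since $r<1$, Stirling's formula shows that it decays exponentially in this strip as $|\operatorname{Im}t|\to\infty$.

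Write the inverse two-sided Laplace transform of $\Phi$ as $\psi w_\alpha$. Move the inversion contour from the imaginary axis to $\operatorname{Re}t=\alpha+\frac12$. As $z\to+\infty$, this expresses $\psi w_\alpha$ as a multiple of $e^{-\alpha z}$ plus a remainder which, with its derivatives, is $O(e^{-(\alpha+1/2)z})$. So the even function $\psi$ is bounded, and $\psi',\psi''=O(e^{-|z|/2})$.

We claim that $\mathcal Kf(z)=\int\mathsf k(z,z')f(z')\,dz'$, where
$$\mathsf k=\psi(z-rz')\,\Omega,\qquad\Omega=\frac{w_\alpha(z-rz')\,w_{\alpha'}(z')}{w_\alpha(z)}.$$
Indeed, integrating either side against $e^{tz}w_\alpha(z)$ gives $B(\alpha+t,\alpha-t)\,\mathcal Gf$, and the Laplace transform is injective.

Since $|(\log w_\alpha)'|\le\alpha$, we have $\Omega\le e^{-2\beta|z'|}$, and $\partial_{z'}\log\Omega$ is bounded. Furthermore,
$$\partial_z\log\Omega=\alpha\big(\tanh(z/2)-\tanh((z-rz')/2)\big).$$
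This function, its $z'$-derivative, $\psi'(z-rz')$ and $\psi''(z-rz')$ are all $O(\min\{1,e^{(|z'|-|z|)/2}\})$, and hence $O(e^{\beta(|z'|-|z|)})$. Consequently,
$$|\partial_{z'}^i\mathsf k|+e^{\beta|z|}|\partial_z\partial_{z'}^i\mathsf k|\le Ce^{-\beta|z'|}\qquad(i=0,1).\tag{10}$$
This proves the first assertion.

For the second, by (10) it suffices to bound $|\int g\ell_j\,dz'|$ uniformly over functions with $|g|,|g'|\le e^{-\beta|z'|}$, by numbers whose sum over $j$ is $O(1)$. In the coordinate $x$, the measure $g\,dz'$ becomes $G(x)\,dx$ on $(0,\pi)$, with
$$|G|\le C(\sin x)^{2\beta-1},\qquad|G'|\le C(\sin x)^{2\beta-2}.$$
The integral is $\pi/(N+1)$ times the $N$th partial sum, at $x_j$, of the cosine series of $G$.

Let $\zeta_j$ be the distance from $x_j$ to $\{0,\pi\}$. The part of $G$ within $\zeta_j/2$ of the endpoints has $L^1$-norm $O(\zeta_j^{2\beta})$, and on its support the Dirichlet kernels centred at $\pm x_j$ are $O(1/\zeta_j)$. The rest of $G$ has supremum and total variation $O(\zeta_j^{2\beta-1})$. Fourier partial sums are bounded by an absolute constant times the supremum plus the total variation (cf. [16]). The integral is therefore $O(\zeta_j^{2\beta-1}/(N+1))$. Since $\beta>0$, these bounds have sum $O(1)$. □

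**Lemma 7.** *For $m=1$, the hypotheses of Proposition 3 hold with $N_d\le d$.*

**Proof.** Fix an integer $J$ with $r^{J/2}<1/12$, and put $N=d-J$. For $F\in V_d$, write
$$\mathcal H^{-1}F=f+\sum_{i=1}^{J+1}\gamma_i\,c_{N-1+i}\quad(\deg f<N),\qquad\|F\|=\|f\|_\infty+\sum_ir^{-iN/2}|\gamma_i|.$$
On $V_{d-1}$ we have $\gamma_{J+1}=0$. The value $F(0)$ is a mean of $\mathcal H^{-1}F$, so $|F(0)|\le\|F\|$. The rest of (i) follows from (7), since the weights affect $y^k$ only when $k\ge N$, and are then at most $C^k$.

*The top $J$ degrees.* We show that, as $d\to\infty$,
$$\|\bar T_o\mathcal Hc_k\|=o(1)\,\|\mathcal Hc_k\|\qquad(N\le k<d).\tag{11}$$
Let $k=N-1+i$. By (6), $T_o\mathcal Hc_k=\mathcal H\mathcal K(\theta_oc_k)$, where
$$\theta_oc_k=\tfrac12c_k\pm\tfrac14(c_{k-1}+c_{k+1}).$$
By Lemma 6, $\mathcal K(\theta_oc_k)$ is uniformly bounded. Its coefficients on $c_k$ and $c_{k+1}$ are $O(Nr^N)$, by the formula for leading coefficients and the reflection symmetry. Hence $\|T_o\mathcal Hc_k\|=O(Nr^{N/2})\,r^{-iN/2}$. This proves (11) for $k<d-1$.

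For $k=d-1$, we must also bound the deleted multiple of $y^d$. Write it as $\mathcal Hg$. The leading coefficient of $g$ is $O(d(4r)^d)$. By (7), its coefficient of $\theta^{d-l}$ is at most $d^l/l!$ times that in modulus. Thus
$$\|g\|_\infty=O(d(4e)^d)=o(r^{-JN/2}).$$
Only the terms with $l\le J$ contribute Chebyshev coefficients of index at least $N$. The coefficient of $c_p$ in $\theta^q$ is $2\cdot4^{-q}\binom{2q}{q-p}$ for $1\le p\le q$, so these contributions are at most $d^Cr^d$. After weighting, they too are $o(r^{-JN/2})$. This completes (11).

*The remaining degrees.* For $\deg f<N$, we have $\bar T_o\mathcal Hf=\mathcal H\mathcal K(\theta_of)$. The functions with $|g|_*\le1$ are bounded and equicontinuous on $[0,1]$. So the Bernstein operators $\mathcal B_k$ satisfy $\|g-\mathcal B_kg\|_\infty\le\chi_k|g|_*$, where $\chi_k\to0$. For $\deg g\le N$ and $k<N$, the coefficient of $c_N$ in $\mathcal Kg$ is $O(Nr^N\|g\|_\infty)$. Therefore
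$$\|\mathcal H(\mathcal Kg-\mathcal B_k\mathcal Kg)\|\le\chi_k|\mathcal Kg|_*+CNr^{N/2}\|g\|_\infty.\tag{12}$$

Take $g=\theta_of$ with $\|f\|_\infty\le1$. For fixed $k$, the polynomial $\mathcal H\mathcal B_k\mathcal Kg$ has degree at most $k$ and bounded coefficients. Choosing $k$ large, condition (ii) follows from (11), (12) and Lemma 6.

For (iii), interpolate $\theta_of$ at the $N+1$ Chebyshev nodes. Let $s_j(o)$ and $\eta_j(F)$ be the values of $\theta_o$ and $f$ at the $j$th node, and put
$$u_j=\mathcal H(\mathcal K\ell_j-\mathcal B_k\mathcal K\ell_j).$$
The remainder $S_o$ consists of the Bernstein part and the action on the top $J$ degrees, so its rank is at most $k+1+J$. Since $\|\eta_j\|\le1$, Lemma 6 and (12) give
$$\sum_j\|\eta_j\|\|u_j\|\le C\chi_k+CN^2r^{N/2}.$$
This is below $\tau$ for a suitable fixed $k$ and all large $d$. □

**Proof of Theorem 1.** The lower bound was proved in Section 3. By Proposition 3 and Lemmas 5 and 7, for every large $d$ there is an ergodic $d$-matched HMM with at most $(d+C_0)^m/m!$ states, for a constant $C_0$. For large $n$, take $d=\lfloor D-C_0\rfloor$. Proposition 2 bounds the regret by $mC^{2d}r^{d^2}$, which is at most $C^Dr^{D^2}$ for a larger $C$. The finitely many remaining $n$ are covered by enlarging $C$ again. □

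## 7. Approximation in divergence rate

Let $\mathsf Q$ be the stationary process for which decay is exactly right, so that $\mathsf Q(o_{t+1}=o\mid\mathcal F_t)=b_o(Y_t)$. This is a chain with complete connections, whose existence is classical [3]. Write $h_t=o_1\cdots o_t$. The problem of [5] is to minimise
$$\mathrm{KL}(\mathsf Q\,\|\,\lambda)=\limsup_{t\to\infty}\frac1t\,\mathbf E_{\mathsf Q}\log\frac{\mathsf Q(h_t)}{P_\lambda(h_t)}.$$

**Corollary 1.** *The infimum of $\mathrm{KL}(\mathsf Q\,\|\,\lambda)$ over ergodic HMMs with at most $n$ states obeys the bounds of Theorem 1, whether or not edge emission is allowed.*

**Proof.** By the chain rule, the rate is the upper limit of the averages of the expected divergences of $\mathsf Q(\cdot\mid h_t)$ from $P_\lambda(\cdot\mid h_t)$. Note that $h_t$ determines $Y_t$ to within $O(r^t)$.

For the HMMs constructed above, Proposition 2 shows that every word has positive probability, and that the two conditional distributions differ by at most $C^dr^{d^2/2}+O(r^t)$. Both are bounded away from zero. Bounding the divergence by the $\chi^2$ distance gives the upper bound.

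Conversely, suppose that the rate is finite, and let $\delta>\sqrt{2\,\mathrm{KL}(\mathsf Q\,\|\,\lambda)}$. Pinsker's inequality and averaging provide a time $t$ with
$$\sum_{i=t}^{t+d-1}\mathbf E_{\mathsf Q}\sum_o|P_\lambda(o\mid h_i)-b_o(Y_i)|\le d\delta.$$
Telescoping the products of conditional probabilities gives $\mathbf E_{\mathsf Q}|P_\lambda(w\mid h_t)-Q_w(Y_t)|\le d\delta$ for $|w|\le d$. The variables $P_\lambda(w\mid h_t)$ span at most $n$ dimensions. The proof of Proposition 1 thus applies under $\mathsf Q$, where (1) holds without its error term. It gives $\delta\ge C^{-d}r^{d^2/2}$ for $d=\lceil D\rceil$. □

## 8. Conclusion

For a fixed decay factor and two outcomes, the smallest principal against which exponential decay has regret at most $\varepsilon$ has
$$\sqrt{\frac{\log(1/\varepsilon)}{\log(1/r)}}+O(1)$$
states. No finite-state principal justifies the scheme exactly, but the number of states needed to justify it approximately grows very slowly with the precision. Allowing outcomes to depend on transitions saves only a bounded number of them.

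This is a best-case result, since our principals are built for the given $r$. For a particular principal, the formula of [4] remains the way to evaluate the scheme. We have also not tracked the dependence of our constants on $r$, so the regime in which $r$ tends to $1$ as $n$ grows remains open.
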